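# A SHORT PROOF OF THE EQUIVALENCE OF GENERALIZED CLOSED TESTING AND HOMMEL PROCEDURES

Claude

*Autonomous unpublished manuscript*

The $k$-FWER of a multiple testing procedure is the probability that it rejects at least $k$ true null hypotheses. Guo and Rao extended closed testing to this error rate and proved that, for monotone critical values, the closed procedure makes the same decisions as a generalized Hommel procedure. This article gives a short proof of their theorem for every $k$, with ties allowed. We treat intersection hypotheses of one size at a time. Two inequalities and one explicit set then decide whether an intersection of that size prevents a given rejection. This step requires nothing of the critical values, and one of the two monotonicity assumptions of the theorem turns out to be unnecessary. The same step yields Guo and Rao's results on stepdown and stepup procedures.

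**1. Introduction.** Suppose that null hypotheses $H_1,\ldots,H_n$ are to be tested together on the basis of their $p$-values. Closed testing (Marcus et al., 1976) controls the familywise error rate (FWER), but its definition involves exponentially many intersection hypotheses. Hommel (1988) showed that, when these are tested by the method of Simes (1986), the individual decisions reduce to comparing each $p$-value with one data-dependent threshold.

For the $k$-FWER, stepwise procedures were developed by Lehmann and Romano (2005), Romano and Shaikh (2006) and Sarkar (2008), among others. Guo and Rao (2008) derived such procedures from a generalized closure principle. Their paper culminates in its Theorem 5.1, which extends Hommel's reduction to every $k$ and every monotone array of critical values. They note that a similar result for $k=1$ is stated without proof by Bernhard et al. (2004). A more recent closure framework for the $k$-FWER, aimed at graphical tests, is given by Guo and He (2026).

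The only earlier proof of the full theorem that we know is Guo and Rao's. For $k=1$ and critical values proportional to the rank, the shortest proof we know is that of Meijer et al. (2017, Lemma 1). Goeman et al. (2019) extend the Simes case to decisions on intersection hypotheses. The idea of examining a least favorable subset of each size is also known for $k=1$. It underlies Wright's (1992) computation of adjusted $p$-values, appears in Goeman and Solari (2011) and Henning and Westfall (2015), and is developed in general by Dobriban (2020). Dobriban then recovers Hommel's procedure by a separate argument that matches the steps of two algorithms.

In this paper, we apply that idea to the $k$-FWER. Our observation is that the test of the least favorable set splits into two conditions, and these are exactly the two inequalities in the definition of the Hommel procedure. Hommel's maximal index, around which the proofs of Guo and Rao and of Meijer et al. arrange their cases, is then needed only in the last line.

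Section 2 fixes the notation. Section 3 proves the one lemma we need, and the closure principle. Section 4 treats stepwise procedures, Section 5 the Hommel procedure, and Section 6 compares the proofs. The main proof does not use Section 4, and no outside result is invoked. The theorems are numbered as in Guo and Rao (2008), but Lemma 3.1 is unrelated to their lemma of that number.

**2. Basic Setting.** Fix $1\le k\le n$. If $V$ denotes the number of true hypotheses that a procedure rejects, its $k$-FWER is $P\{V\ge k\}$. Order the $p$-values $P_1,\ldots,P_n$ as $P_{(1)}\le\cdots\le P_{(n)}$, breaking ties by a fixed rule. Thus $(r)$ is the index of rank $r$, and $H_{(r)}$ is its hypothesis. For $I\subseteq\{1,\ldots,n\}$, put $H_I=\bigcap_{i\in I}H_i$, and let $P_{l:I}$ be the $l$th smallest $p$-value with index in $I$.

Following Guo and Rao, every procedure rejects $H_{(1)},\ldots,H_{(k-1)}$ automatically. It is therefore specified by its decisions on $H_{(i)}$ for $i\ge k$. To *accept* means not to reject. One procedure *dominates* another if it always rejects every $H_i$ that the other rejects. Two procedures are *equivalent* if each dominates the other.

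Given constants $a_k\le\cdots\le a_n$, the *stepdown* procedure accepts $H_{(i)}$, $i\ge k$, exactly when

$$(2.1)\qquad P_{(r)}>a_r\quad\text{for some } r\in\{k,\ldots,i\},$$

and the *stepup* procedure accepts it exactly when

$$(2.2)\qquad P_{(r)}>a_r\quad\text{for all } r\in\{i,\ldots,n\}.$$

**3. Generalized Closure Principle.** Let real critical values $\alpha_{l,m}$, $k\le l\le m\le n$, be given. For a set $I$ of size $m\ge k$, the *local test* accepts $H_I$ exactly when

$$(3.1)\qquad P_{l:I}>\alpha_{l,m}\quad\text{for } l=k,\ldots,m.$$

It has level $\alpha$ if it rejects with probability at most $\alpha$ whenever $H_I$ is true.

Say that a set $I$ with $|I|\ge k$ *blocks* $H_{(i)}$ if $(i)\in I$, $P_{(i)}\ge P_{k:I}$, and the local test accepts $H_I$. Guo and Rao's *closed testing procedure* rejects $H_{(i)}$, $i\ge k$, exactly when no set blocks it.

LEMMA 3.1. *Let $i,m\in\{k,\ldots,n\}$. Some set of size $m$ blocks $H_{(i)}$ if and only if*

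$$(3.2)\qquad P_{(i)}>\alpha_{k,m}\qquad\text{and}\qquad P_{(n-m+l)}>\alpha_{l,m}\ \text{ for } l=k,\ldots,m.$$

PROOF. The $l$th member, in rank order, of a set $I$ of size $m$ is followed by $m-l$ others, so its rank is at most $n-m+l$. Hence, if $I$ blocks $H_{(i)}$,

$$P_{(i)}\ge P_{k:I}>\alpha_{k,m}\qquad\text{and}\qquad P_{(n-m+l)}\ge P_{l:I}>\alpha_{l,m}.$$

Conversely, put $s=\min\{i,\,n-m+k\}\ge k$ and

$$W=\{(1),\ldots,(k-1)\}\cup\{(s)\}\cup\{(n-m+k+1),\ldots,(n)\}.$$

This set has $m$ members, listed in rank order, and $(i)$ lies in its second or third part. Its $k$th smallest $p$-value is $\min\{P_{(i)},P_{(n-m+k)}\}$, and for $l>k$ its $l$th smallest is $P_{(n-m+l)}$. So (3.2) says precisely that $W$ blocks $H_{(i)}$. □

Error control comes from the usual closure argument of Marcus et al. (1976), as adapted by Guo and Rao. We include it for completeness. It applies to arbitrary local tests.

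THEOREM 3.1. *If every local test has level $\alpha$, the closed testing procedure has $k$-FWER at most $\alpha$.*

PROOF. Let $I_0$ index the true hypotheses. We may assume $|I_0|\ge k$. If $V\ge k$, let $H_{(i)}$ be the rejected true hypothesis of largest rank. Then $i\ge k$, $(i)\in I_0$ and $P_{(i)}\ge P_{k:I_0}$. Since $I_0$ does not block $H_{(i)}$, the local test rejects $H_{I_0}$. This has probability at most $\alpha$. □

**4. Stepwise Procedure.** Each comparison in this section is read off from (3.2), with no further use of subsets. In Theorems 4.1 and 4.3 we put $a_r=\alpha_{k,n-r+k}$ for $k\le r\le n$. This sequence is nondecreasing when $\alpha_{k,m}$ is nonincreasing in $m$. For related results with $k=1$, see Liu (1996).

4.1. *Stepdown Procedure.* We first compare (3.2) with (2.1).

THEOREM 4.1. *Suppose $\alpha_{k,m}$ is nonincreasing in $m$.*

*(i) The stepdown procedure with constants $a_r$ is dominated by the closed testing procedure.*

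*(ii) They are equivalent if $\alpha_{l,m}$ does not depend on $l$.*

*(iii) If every local test has level $\alpha$, the stepdown procedure has $k$-FWER at most $\alpha$.*

PROOF. (i) If (3.2) holds for some $m$, then $s=\min\{i,n-m+k\}$ satisfies $P_{(s)}>a_{n-m+k}\ge a_s$. This gives (2.1).

(ii) Take $r$ as in (2.1) and $m=n-r+k$. Every $p$-value in (3.2) is at least $P_{(r)}$, and every critical value there equals $a_r$. So (3.2) holds.

(iii) Combine (i) with Theorem 3.1. □

THEOREM 4.2. *For any $a_k\le\cdots\le a_n$, the stepdown procedure is equivalent to closed testing with $\alpha_{l,m}=a_{n-m+k}$.*

PROOF. This array satisfies the assumptions of Theorem 4.1(ii), and $\alpha_{k,n-r+k}=a_r$. □

4.2. *Stepup Procedure.* We next compare (3.2) with (2.2).

THEOREM 4.3. *Suppose $\alpha_{k,m}$ is nonincreasing in $m$ and, for each $r$, $\alpha_{l,n-r+l}$ is nondecreasing in $l\in\{k,\ldots,r\}$.*

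*(i) The stepup procedure with constants $a_r$ is dominated by the closed testing procedure.*

*(ii) They are equivalent if $\alpha_{l,n-r+l}$ does not depend on $l$.*

*(iii) If every local test has level $\alpha$, the stepup procedure has $k$-FWER at most $\alpha$.*

PROOF. (i) Suppose (3.2) holds for some $m$, and let $r\ge i$. If $r\le n-m+k$, then $P_{(r)}\ge P_{(i)}>a_{n-m+k}\ge a_r$. Otherwise $r=n-m+l$ with $k<l\le m$, and $P_{(r)}>\alpha_{l,n-r+l}\ge a_r$. This gives (2.2).

(ii) Here $\alpha_{l,m}=a_{n-m+l}$, so (2.2) is the case $m=n-i+k$ of (3.2).

(iii) Combine (i) with Theorem 3.1. □

THEOREM 4.4. *For any $a_k\le\cdots\le a_n$, the stepup procedure is equivalent to closed testing with $\alpha_{l,m}=a_{n-m+l}$.*

PROOF. Here $\alpha_{k,m}$ is nonincreasing in $m$ and $\alpha_{l,n-r+l}=a_r$, so Theorem 4.3(ii) applies. □

**5. Generalized Hommel Procedure.** We recall Guo and Rao's definition and then prove the main theorem.

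DEFINITION 5.1. *Let*

$$M=\{m\in\{k,\ldots,n\}: P_{(n-m+l)}>\alpha_{l,m}\text{ for } l=k,\ldots,m\}.$$

*The generalized Hommel procedure rejects every hypothesis when $M$ is empty. Otherwise it puts $j=\max M$ and rejects $H_{(i)}$, $i\ge k$, exactly when $P_{(i)}\le\alpha_{k,j}$.*

THEOREM 5.1. *Suppose $\alpha_{k,m}$ is nonincreasing in $m$.*

*(i) The generalized Hommel procedure and the closed testing procedure with critical values $\alpha_{l,m}$ are equivalent.*

*(ii) If every local test has level $\alpha$, the generalized Hommel procedure has $k$-FWER at most $\alpha$.*

PROOF. (i) By Lemma 3.1, closed testing rejects $H_{(i)}$, $i\ge k$, exactly when

$$(5.1)\qquad P_{(i)}\le\alpha_{k,m}\quad\text{for all } m\in M.$$

This is vacuous if $M$ is empty. Otherwise its strongest inequality is the one with $m=\max M$.

(ii) Combine (i) with Theorem 3.1. □

REMARK 5.1. Guo and Rao assume that the whole array $\alpha_{l,m}$ is nondecreasing in $l$ and nonincreasing in $m$. Theorem 5.1 drops the first assumption and needs the second only for $l=k$, so it contains their theorem.

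REMARK 5.2. The rule (5.1) describes closed testing for every array, monotone or not. Its reduction to $m=\max M$ can fail without the remaining assumption. Take $n=3$, $k=1$, $\alpha_{1,1}=0.01$, all other critical values equal to $0.015$, and $p$-values $0.012,\,0.5,\,0.6$. Then $j=2$ and the Hommel procedure rejects $H_{(1)}$, although the singleton $\{(1)\}$ blocks it.

**6. Concluding Remarks.** Guo and Rao prove the equivalence by four arguments. One handles the case where $j$ does not exist, and one handles sets of size at most $j$. A third handles larger sets, using an auxiliary maximal index, two counts and monotonicity in $l$. The fourth proves the converse by testing two sets in succession. The proof of Meijer et al. (2017) is shorter, but has the same outline. It first identifies $j$ as the largest size of an accepted set, then separates $|I|>j$ from $|I|\le j$, sets aside the case where no set is accepted, and tests two sets in succession.

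The present proof never compares a set with $j$ and tests only one set, $W$. That set is not new: according to which term attains the minimum defining $s$, it is one of Guo and Rao's two sets. The saving comes from using it at every size $m$, where its acceptance is exactly the pair of conditions (3.2). For $k=1$ the gain in length over Meijer et al. is modest, since their proof is already brief. The present argument, however, covers every $k$ and every array with fewer steps, and it also replaces the separate subset arguments for the stepdown and stepup theorems.
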